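\documentclass[12pt,centertags,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dist}{{\rm dist}}
\newcommand{\disc}{{\rm disc}}
\newcommand{\Prob}{\mathop{\mathrm{Prob}}\nolimits}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\renewcommand{\Im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Nc}{\mathcal{N}}

\title[Limits of the determinant method]{Limits of the determinant method for random covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider random covariance matrices of size $n$, with aspect ratio bounded away from 0 and 1 and possibly dependent entries, whose characteristic polynomial has the same joint moments up to order $k$ as in the complex Gaussian case. For $2\le k\le n/(\log n)^2$, we show that the worst rate of convergence in probability to the Marchenko-Pastur law on intervals is $1/\sqrt{kn}$, up to a factor $\log k$. For every fixed even $k$, we also show that the speed and the square root in the large deviation theorem of Dinh and Vu are optimal in this class.
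\end{abstract}

\maketitle

\noindent
{\bf MSC 2020:} 60B20, 33C45, 30C15.

\medskip\noindent
{\bf Keywords:} random covariance matrices, characteristic polynomials, moment problem, discrepancy, large deviations.

\section{Introduction}

Let $M$ be a random complex $(p\times n)$-matrix and let $W:=M^*M$. Throughout the paper, we fix $0<\phi_0<1/2$ and assume that $\phi:=p/n$ belongs to $[\phi_0,1-\phi_0]$. Denote by $\mu_{p,n}$ the empirical spectral distribution of $n^{-1}W$. It is determined by the monic polynomial of degree $p$
$$Q_M(z):=z^{p-n}\det(z-n^{-1}W).$$
Put $a:=(1-\sqrt\phi)^2$ and $b:=(1+\sqrt\phi)^2$. The Marchenko-Pastur law is
$$\mu_\phi:=(1-\phi)\delta_0+\phi\mu_\phi^+,\qquad \mu_\phi^+:=\frac{\sqrt{(x-a)(b-x)}}{2\pi\phi x}\,\mathbf 1_{[a,b]}(x)\,dx.$$
Write $u_\mu(z):=\int\log|z-x|\,d\mu(x)$ for the potential of a measure $\mu$. We will use the distances
$$\dist(\mu,\mu'):=\int_\C|u_\mu-u_{\mu'}|\,\omega_{\rm FS}\qquad\text{and}\qquad \disc(\mu,\mu'):=\sup_I|\mu(I)-\mu'(I)|,$$
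where $\omega_{\rm FS}$ is the Fubini-Study form and $I$ runs over the intervals of $\R$.

For independent entries with mean 0, variance 1 and fourth moments at most $\beta$, Dinh and Vu \cite[Th. 1.1]{DV} found universal constants $A_1,A_2>0$ such that
\begin{equation}\label{e_DV}
\Prob\Big(\dist(\mu_{p,n},\mu_\phi)>\delta\ \text{ or }\ \disc(\mu_{p,n},\mu_\phi)>\frac{\sqrt\delta}{1-\phi}\Big)\le A_1n^{A_1}e^\beta e^{-A_2\delta n}.
\end{equation}
Independence enters their proof only through a bound for $\E|Q_M(z)|^2$. The rest is a general theorem on random polynomials, see \cite[Prop. 3.1, Th. 3.10]{DV} and Dinh \cite{Dinh}. One may therefore hope to remove the square root in \eqref{e_DV}, or to increase the speed $n$, by computing this moment exactly or by using higher moments. We determine what can be gained in this way.

Let $G$ be the polynomial $Q_M$ of a matrix with independent standard complex Gaussian entries. We say that $M$ {\it satisfies $(G_k)$} if the coefficients of $Q_M$ have finite moments of order $k$ and
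$$\E\big(Q_M(z_1)\cdots Q_M(z_k)\big)=\E\big(G(z_1)\cdots G(z_k)\big)\qquad\text{for all } z_1,\ldots,z_k\in\C.$$
This implies the same identities of lower order. It holds, for instance, if every family of entries with at most $2k$ members in each row and column is a family of independent standard complex Gaussian variables. The proof in \cite{DV} gives \eqref{e_DV}, with $\beta=2$, for every matrix satisfying $(G_2)$. Our main result is the following.

\begin{theorem}\label{t_main}
Assume that $\phi_0\le p/n\le 1-\phi_0$ and $2\le k\le n/(\log n)^2$.

{\rm (i)} For every $0<\epsilon<1$, there are $c>0$ and $n_0$, depending only on $\epsilon$ and $\phi_0$, such that for $n\ge n_0$ some random matrix $M$ satisfying $(G_k)$ has the following property. With probability at least $1-\epsilon$, the matrix $n^{-1}W$ has an eigenvalue in $(a,b)$ of multiplicity at least $c\sqrt{n/k}$, and hence
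$$\disc(\mu_{p,n},\mu_\phi)\ge \frac{c}{\sqrt{kn}}\cdot$$

{\rm (ii)} There are $C>0$ and $n_0$, depending only on $\phi_0$, such that for $n\ge n_0$, every $M$ satisfying $(G_k)$ and every $t\ge\log k$,
$$\Prob\Big(\disc(\mu_{p,n},\mu_\phi)\ge\frac{Ct}{\sqrt{kn}}\Big)\le Ce^{-t}.$$
\end{theorem}

Estimate \eqref{e_DV} gives the rate $\sqrt{(\log n)/n}$ on intervals. By Theorem \ref{t_main}, under $(G_2)$ the logarithm can be removed from the rate in probability, and no fixed number of moments gives more. For $1/2<\gamma<1$, the rate $n^{-\gamma}$ requires at least of the order of $n^{2\gamma-1}$ moments, and $n^{2\gamma-1}(\log n)^2$ moments are enough.

We now turn to large deviations. For a monic polynomial $R$ of degree $p$, define
$$h(R):=\max_{[a,b]}\big(p^{-1}\log|R|-u_{\mu_\phi^+}\big).$$
This is the quantity controlled in \cite{Dinh,DV}. The next result shows that it measures, up to a factor $n^{O(k^2)}$, the largest probability that a given spectrum can have.

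\begin{theorem}\label{t_ld}
Assume that $\phi_0\le p/n\le 1-\phi_0$, that $n$ is large enough, and that $k$ is even with $2\le k\le p$. The following holds with a constant $C$ depending only on $\phi_0$.

{\rm (i)} For every monic polynomial $R$ of degree $p$ with non-negative zeros, there is a random matrix $M$ satisfying $(G_k)$ such that $\Prob(Q_M=R)\ge n^{-Ck^2}e^{-kp\,h(R)}$.

{\rm (ii)} For every $M$ satisfying $(G_k)$ and $\delta\ge0$, we have $\Prob(h(Q_M)\ge\delta)\le n^{Ck^2}e^{-kp\delta}$.
\end{theorem}

\begin{corollary}\label{c_ld}
Under the hypotheses of Theorem \ref{t_ld}, there are $c,C>0$ depending only on $\phi_0$ such that for $n^{-1}\log n\le\delta\le c$ the two numbers
$$\sup_M\Prob\big(\dist(\mu_{p,n},\mu_\phi)\ge\delta\big)\qquad\text{and}\qquad\sup_M\Prob\big(\disc(\mu_{p,n},\mu_\phi)\ge\sqrt\delta\big)$$
lie between $n^{-Ck^2}e^{-Ck\delta n}$ and $n^{Ck^2}e^{-ck\delta n}$. The suprema are over all $M$ satisfying $(G_k)$.
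\end{corollary}

So both estimates in \eqref{e_DV} are optimal, up to the constants, under $(G_k)$ for any fixed $k\ge2$. Note that our examples have dependent entries, although their entries, and even all their minors, have the Gaussian joint moments up to order $2k$. We do not claim that \eqref{e_DV} is optimal for independent entries. If these have bounded moments of all orders, resolvent methods give the rate $n^{-1+o(1)}$, see Pillai-Yin \cite{PY} and Bloemendal et al. \cite{BEK}. Note also that we do not know whether the factor $\log k$ between the two parts of Theorem \ref{t_main} is needed when $k\to\infty$.

The closest earlier example that we know is the alternative circular unitary ensemble of Tao \cite{Tao}, see also Lagarias-Rodgers \cite{LR} and Rodgers-Vallabhaneni \cite{RV}. It shares many moments of the characteristic polynomial with the circular unitary ensemble, but its points are distinct points of a lattice. It shows that these moments do not determine the statistics at the scale of one spacing. Theorem \ref{t_main} finds, in the covariance setting, the much larger scale at which they begin to control the counting function. For a single polynomial, the square root goes back to Erd\H os-Tur\'an \cite{ET} and is known to be sharp, see Amoroso-Mignotte \cite{AM}. Zeros of multiplicity $\sqrt n$ for polynomials with bounded coefficients were studied by Borwein-Erd\'elyi-K\'os \cite{BEKos}. Lemma \ref{l_rational} and the tangent disc in Section \ref{s_upper} are in the spirit of their work. These deterministic results do not involve prescribed moments.

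Our constructions start from a discrete ensemble which satisfies $(G_k)$ and lives on the zeros of a Laguerre polynomial. An interpolation formula tells us how much mass can be moved from it to other polynomials without changing the moments. This gives Theorem \ref{t_ld} in Section \ref{s_Laguerre}. In Section \ref{s_lower}, we create a multiple zero in a window of length about $1/k$ and localize the interpolation so that almost all the mass can be moved. The upper bound is proved in Section \ref{s_upper}. There, the Euclidean division of a Laguerre polynomial by $Q_M$ turns positive moments into a lower bound for $|Q_M|$.

\section{Laguerre polynomials and prescribed moments}\label{s_Laguerre}

In this section, we collect some classical facts on Laguerre polynomials and give a criterion for constructing matrices satisfying $(G_k)$. We then prove Theorem \ref{t_ld} and Corollary \ref{c_ld}. From now on, $n$ is large. Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $\phi_0$ and may change from line to line.

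Let $\mu_R$ be the probability measure equidistributed on the zeros of a polynomial $R$. Then $\mu_{p,n}-\mu_\phi=\phi(\mu_{Q_M}-\mu_\phi^+)$. Put $u:=u_{\mu_\phi^+}$. This function is Lipschitz on $\C$, because the density of $\mu_\phi^+$ is H\"older continuous. For a compactly supported probability measure $\mu$, the maximum principle gives
\begin{equation}\label{e_max}
\sup_\C\,(u_\mu-u)=\sup_{[a,b]}\,(u_\mu-u).
\end{equation}
For probability measures $\mu,\mu'$ on $[0,8]$, integration by parts bounds $|u_\mu(z)-u_{\mu'}(z)|$ by $\disc(\mu,\mu')\int_0^8|z-x|^{-1}dx$. Hence
\begin{equation}\label{e_parts}
\dist(\mu,\mu')\le C\,\disc(\mu,\mu'),\qquad |u_\mu-u_{\mu'}|\le C\,\disc(\mu,\mu')\log p\ \text{ on }\{\Im z\ge1/p\}.
\end{equation}

Let $\alpha:=n-p$ and let $\Delta$ denote the Vandermonde determinant. The zeros of $G$ have a joint density proportional to $\Delta(\lambda)^2\prod\lambda_i^\alpha e^{-n\lambda_i}$ on $(0,\infty)^p$. Let $P_j$ be the monic orthogonal polynomials for the weight $x^\alpha e^{-nx}$. They are multiples of the Laguerre polynomials $L_j^{(\alpha)}(nx)$. Let $e_j=\gamma_jP_j$, with $\gamma_j>0$, be the orthonormal ones. We have
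$$ze_j=s_{j+1}e_{j+1}+\frac{2j+\alpha+1}{n}\,e_j+s_je_{j-1},\qquad s_j=\frac{\gamma_{j-1}}{\gamma_j}=\frac{\sqrt{j(j+\alpha)}}{n}\cdot$$
Denote by $J_j$ the associated $(j\times j)$ Jacobi matrix and put $K_j(z):=\sum_{i<j}|e_i(z)|^2$.

\begin{lemma}\label{l_zeros}
Let $p\le N\le2p$. The zeros of $P_N$ lie in an interval $(a_N,b_N)\subset[c,8]$ with
$$|a_N-a|+|b_N-b|\le C(N-p+1)/p,$$
and their mutual distances are at least $c/p$. For $\theta>0$, every subinterval of $[a_N+\theta,b_N-\theta]$ of length $C\theta^{-1/2}/p$ contains one of them. Moreover, $\disc(\mu_{P_p},\mu_\phi^+)\le C/p$.
\end{lemma}

\begin{proof}
By \cite[(5.1.2)]{Szego}, the function $v:=x^{(\alpha+1)/2}e^{-nx/2}P_N$ satisfies $v''+qv=0$ with
$$q=\frac{n^2(x-a_N)(b_N-x)}{4x^2},\qquad a_N+b_N=\frac{2(2N+\alpha+1)}n,\qquad a_Nb_N=\frac{\alpha^2-1}{n^2}\cdot$$
Since $v$ vanishes at $0$ and $\infty$ and $q<0$ outside $[a_N,b_N]$, the zeros are in $(a_N,b_N)$. The assertions on the spacing follow from Sturm's comparison theorem.

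Take now $N=p$. Define the Pr\"ufer angle by $\tan\vartheta=\sqrt q\,v/v'$ and put $f:=q'/(4q^{3/2})$. Then
$$\vartheta'=\sqrt q\,(1+f\sin2\vartheta)=\sqrt q+f\vartheta'\sin2\vartheta+O(f^2\sqrt q).$$
If $d$ is the distance to $\{a_p,b_p\}$, we have $|f|\le Cp^{-1}d^{-3/2}$ and $|f'|\le Cp^{-1}d^{-5/2}$. On any interval where $d\ge Cp^{-2/3}$, the angle increases and the last two terms have bounded integrals (integrate the first one by parts). So the number of zeros there is $\pi^{-1}\int\sqrt q+O(1)$. The function $\sqrt q/\pi$ differs from the density of $p\mu_\phi^+$ by $O(1)$ in $L^1$, and the two remaining end intervals have mass $O(1)$ for $p\mu^+_\phi$. As there are $p$ zeros in all, these two intervals contain $O(1)$ zeros. The lemma follows.
\end{proof}

Together with \eqref{e_parts}, this gives
\begin{equation}\label{e_Pp}
p^{-C}e^{pu(z)}\le|P_p(z)|\le p^Ce^{pu(z)}\qquad\text{for }\Im z\ge1/p.
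\end{equation}

\begin{lemma}\label{l_growth}
For $1\le j\le2p$, $|z|\le30$ and $\eta:=\Im z>0$, we have at the point $z$
$$K_j\le C\eta^{-2}|e_j|^2,\qquad K_{j+1}\ge(1+c\eta)K_{j-1},\qquad \eta\le|P_j/P_{j-1}|\le C/\eta.$$
\end{lemma}

\begin{proof}
The vector $v:=(e_0(z),\ldots,e_{j-1}(z))$ satisfies $(z-J_j)v=(0,\ldots,0,s_je_j(z))$, and $\|(z-J_j)^{-1}\|\le1/\eta$. This gives the first inequality. Taking the inner product with $v$, we get
$$\eta K_j=s_j\Im(e_j\overline{e_{j-1}})\le C(K_{j+1}-K_{j-1}),$$
which gives the second one. Finally, $P_{j-1}/P_j$ is a diagonal entry of $(z-J_j)^{-1}$, so its modulus is at most $1/\eta$. The remaining bound then follows from the recurrence.
\end{proof}

Let $V_k$ be the space of polynomials of degree at most $k$ in the coefficients of a monic polynomial of degree $p$. It is also the space of symmetric polynomials in the $p$ zeros of degree at most $k$ in each zero, and $\dim V_k=\binom{p+k}k$. Condition $(G_k)$ means that $\E F(Q_M)=\E F(G)$ for all $F\in V_k$.

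Let $k\le r\le p$ and $N:=p+r$. Denote by $\Lambda$ the set of zeros of $P_N$, which we call {\it nodes}. Define a probability measure on $\Lambda$ by $\nu(x):=x/\sum_{y\in\Lambda}y$. We have $c/p\le\nu(x)\le C/p$. The letters $X,Y$ will denote subsets of $\Lambda$ with $r$ elements. Define
$$A_X(z):=\prod_{x\in X}(z-x),\qquad Q_X:=\frac{P_N}{A_X},\qquad w(X):=\frac1\Nc\,\Delta(X)^2\prod_{x\in X}\nu(x),$$
where $\Nc$ is such that $\sum_Xw(X)=1$.

The first identity below is the cubature rule of Berens-Schmid-Xu \cite{BSX}, see also van Diejen-Emsiz \cite{DE}, written with the particle-hole duality of Borodin \cite{Borodin}. The second is the interpolation formula of Chen-Louck \cite{CL}. We include the short proofs.

\begin{lemma}\label{l_cubature}
For $F\in V_r$ and every monic polynomial $R$ of degree $p$, we have
$$\E F(G)=\sum_Yw(Y)F(Q_Y)\qquad\text{and}\qquad F(R)=\sum_YL_Y(R)F(Q_Y),$$
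where
$$L_Y(R):=\prod_{y\in Y}\frac{R(y)}{Q_Y(y)}=\pm\Delta(Y)^2\prod_{y\in Y}\frac{R(y)}{P_N'(y)}\cdot$$
\end{lemma}

\begin{proof}
The polynomial $F\Delta^2$ has degree less than $2N$ in each variable. So we can apply in each variable the Gauss quadrature on $\Lambda$, whose weights are proportional to $x^{-1}P_N'(x)^{-2}$, see \cite[(15.3.5)]{Szego}. The first identity follows since
$$\Delta(\Lambda\setminus Y)^2=\Delta(\Lambda)^2\Delta(Y)^2\prod_{y\in Y}P_N'(y)^{-2}.$$
The functions $L_Y$ belong to $V_r$, and $L_Y(Q_X)$ is 1 for $X=Y$ and 0 otherwise. Their number is $\dim V_r$. So they form a basis of $V_r$, and the second identity follows.
\end{proof}

Here is the criterion used in all our constructions.

\begin{proposition}\label{p_insert}
Let $R_i$ be finitely many monic polynomials of degree $p$ with non-negative zeros and let $m_i\ge0$. Assume that there are real numbers $g(Y)\le1$ such that
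$$\sum_im_iF(R_i)=\sum_Yg(Y)w(Y)F(Q_Y)\qquad\text{for all }F\in V_k.$$
Then there is a matrix $M$ satisfying $(G_k)$ such that the law of $Q_M$ is at least $\sum m_i\delta_{R_i}$.
\end{proposition}

\begin{proof}
The measure $\sum m_i\delta_{R_i}+\sum(1-g(Y))w(Y)\delta_{Q_Y}$ is positive. By Lemma \ref{l_cubature}, the integral of any $F\in V_k$ is $\E F(G)$. In particular, it is a probability measure. Take a polynomial with this law and let $\lambda_1,\ldots,\lambda_p$ be its zeros. Let $M$ be the $(p\times n)$ diagonal matrix with entries $\sqrt{n\lambda_i}$, multiplied on both sides by independent Haar unitary matrices.
\end{proof}

Consider a product of at most $2k$ minors of this matrix $M$ or of $\overline M$. Its average over the two unitary matrices is a symmetric polynomial in the singular values, which is even and of degree at most $2k$ in each of them. So it belongs to $V_k$. This justifies the remark on minors in the Introduction.

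\medskip\noindent
{\bf Proof of Theorem \ref{t_ld}.}
We take $r=k$.

(i) Let $y$ be a node. By the separation of the nodes, $|P_N(y+i/p)|\le Cp^{-1}|P_N'(y)|$. Using $u(y)\le u(y+i/p)$, \eqref{e_Pp} and Lemma \ref{l_growth}, we get
$$e^{pu(y)}\le p^C|P_p(y+i/p)|\le p^{C+k}|P_N(y+i/p)|\le p^{C+k}|P_N'(y)|.$$
By \eqref{e_max}, we have $|R(y)|\le e^{ph(R)}e^{pu(y)}$. Since $\Nc\le8^{k^2}$, it follows that
$$\frac{|L_Y(R)|}{w(Y)}=\Nc\prod_{y\in Y}\frac{|R(y)|}{\nu(y)|P_N'(y)|}\le p^{Ck^2}e^{kph(R)}.$$
So Proposition \ref{p_insert} applies to $R$ with the mass $p^{-Ck^2}e^{-kph(R)}$.

(ii) Let $z$ be in the rectangle $\Pi:=[-1,5]+i[1/p,3/p]$. Since $k$ is even, $|Q_M(z)|^k$ is given by an element of $V_k$. By Lemma \ref{l_growth} and \eqref{e_Pp}, we have $|Q_Y(z)|\le p^k|P_N(z)|\le p^{Ck}e^{pu(z)}$ for every $Y$. So Lemma \ref{l_cubature} gives $\E|Q_M(z)|^k\le p^{Ck^2}e^{kpu(z)}$. For $x\in[a,b]$, we have $|Q_M(x)|\le|Q_M(x+2i/p)|$. The submean inequality and the Lipschitz property of $u$ then imply
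$$e^{kph(Q_M)}\le C^kp^2\int_\Pi|Q_M|^ke^{-kpu}\,d{\rm Leb}.$$
We conclude by Markov's inequality. \hfill$\square$

\medskip\noindent
{\bf Proof of Corollary \ref{c_ld}.}
By \cite[Prop. 2.3]{DV}, a monic polynomial $R$ of degree $p$ with real zeros satisfies $\dist(\mu_R,\mu_\phi^+)\le Ch(R)$ and $\disc(\mu_R,\mu_\phi^+)\le Ch(R)^{1/2}$. So the upper bounds follow from Theorem \ref{t_ld}(ii).

Given a probability measure $\mu$ on $[a,b]$, let $R$ have its zeros at the quantiles of $\mu$ of orders $(j-1/2)/p$. Then $\disc(\mu_R,\mu)\le1/p$. Using $|R(x)|\le|R(x+i/p)|$, \eqref{e_max} and \eqref{e_parts}, we get
$$h(R)\le\sup_{[a,b]}\,(u_\mu-u)+Cp^{-1}\log p\qquad\text{and}\qquad\dist(\mu_R,\mu)\le C/p.$$
We apply Theorem \ref{t_ld}(i) to two such polynomials. Put $x_0:=(a+b)/2$.

First, let $\mu:=(1-s)\mu_\phi^++s\delta_{x_0}$. Then $u_\mu-u\le Cs$ on $[a,b]$ and $\dist(\mu,\mu_\phi^+)\ge cs$. Taking for $s$ a large constant times $\delta$ gives the first lower bound.

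Next, let $\chi$ be the Cauchy distribution with center $x_0$ and scale $C_1s$. Let $\chi'$ be its restriction to $\{|x-x_0|>\sqrt\phi\}$, whose mass $\|\chi'\|$ is $O(s)$. If the constant $C_1$ is large enough, then $s(\chi-\chi')\le\mu_\phi^+$, and
$$\mu:=(1+s\|\chi'\|)^{-1}\big(\mu_\phi^++s\delta_{x_0}-s\chi+s\chi'\big)$$
is a probability measure on $[a,b]$. On this interval, $u_\chi(x)=\log|x-x_0+iC_1s|\ge\log|x-x_0|$ and $u_{\chi'}\le Cs$. Hence $u_\mu-u\le Cs^2$ there, while $\mu(\{x_0\})\ge s/2$. Taking for $s$ a large constant times $\sqrt\delta$ gives the second lower bound. \hfill$\square$

\section{Random covariance matrices with multiple eigenvalues}\label{s_lower}

In this section, we prove Theorem \ref{t_main}(i). We will multiply a typical $Q_X$ by a rational function with small residues and a zero of high order, and then apply Proposition \ref{p_insert} to all these products at once.

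We use the inequalities of Bernstein, Chebyshev and Remez, see \cite[Ch. 5]{BE}. The last one says that a polynomial of degree at most $r$ which is bounded by 1 on an interval $J$, outside a set of measure $s|J|$ with $s\le1/2$, is bounded on $J$ by $e^{C_0r\sqrt s}$, where $C_0$ is universal. For $m$ odd, let $\sigma_m$ be the polynomial of degree $m-1$ such that $\sigma_m(\sin\vartheta)=\sin(m\vartheta)/(m\sin\vartheta)$. Then $\sigma_m(0)=1$ and $|\sigma_m(v)|\le\min(1,1/|mv|)$ on $[-1,1]$.

\begin{lemma}\label{l_rational}
For every $\kappa>0$ there is $c_\kappa>0$ with the following property. Let $\Gamma$ be a finite subset of $[-L,L]\setminus\{0\}$ which meets every subinterval of $[-L,L]$ of length $1$. Let $D$ be an integer with $1\le D\le c_\kappa\sqrt L$. Then there are real numbers $c_y$ with $|c_y|\le\kappa$ such that
$$\rho(z):=1+\sum_{y\in\Gamma}\frac{c_y}{z-y}$$
vanishes to order at least $D$ at $0$ and has all its zeros in $[-L,L]$.
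\end{lemma}

\begin{proof}
The constants in this proof are universal. The vanishing condition means that $f(0)=\sum c_yf(1/y)/y$ for all real polynomials $f$ of degree less than $D$. By the Hahn-Banach theorem, it can be satisfied with $|c_y|\le\kappa$ provided that
\begin{equation}\label{e_dual}
|f(0)|\le\kappa\sum_{y\in\Gamma}\frac{|f(1/y)|}{|y|}
\end{equation}
for all such $f$. Once this is done, we replace each zero of the monic polynomial $\rho(z)\prod_\Gamma(z-y)$ by the nearest point of $[-L,L]$. This keeps the zero at 0 and does not increase the modulus of any residue. So it is enough to prove \eqref{e_dual}.

\medskip\noindent
{\bf Claim.} There is $c_0>0$ such that if $\deg g\le j$ and every point of $[-1,1]$ is within $c_0/j$ of a set $\Sigma\subset[-1,1]$, then $|g(0)|\le2\sup_\Sigma|g|$.

\medskip
Indeed, let $S$ be the maximum of $|g(v)|(1-v^2)^j$ on $[-1,1]$, attained at $v_0$. We can assume $S>0$. We have $|g|\le(4/3)^jS$ on $[-1/2,1/2]$, hence $|g|\le(16/3)^jS$ on $[-1,1]$ by Chebyshev's inequality. Thus $1-v_0^2\ge3/16$. By Bernstein's inequality, $|g(v)|(1-v^2)^j\ge S/2$ for $|v-v_0|\le c_0/j$. Since $|g(0)|\le S$, the claim follows.

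Let $m\in\{D,D+1\}$ be odd and let $H:=C_1D$ with a large integer $C_1$. For $4H^2\le\tau\le L$ and integers $i$ with $1\le|i|<H$, let $y_i(\tau)$ be a point of $\Gamma$ nearest to $\tau/i$. Then $|y_i(\tau)-\tau/i|\le1$, and therefore $|\tau/y_i(\tau)-i|\le2i^2/\tau\le1/2$. So the claim applies, with $j=3m$, to the points $\tau/(Hy_i(\tau))$ and to $g(v):=f(Hv/\tau)\sigma_m(v)^2$. We obtain
$$|f(0)|\le C\sum_ii^{-2}\big|f\big(1/y_i(\tau)\big)\big|.$$
Integrate this inequality against $d\tau/\tau$. For given $i$ and $y$, the set where $y_i(\tau)=y$ has measure at most $3/|y|$. Hence
$$|f(0)|\log\frac{L}{4H^2}\le C\sum_{y\in\Gamma}\frac{|f(1/y)|}{|y|}\cdot$$
This implies \eqref{e_dual} when $c_\kappa$ is small enough.
\end{proof}

Let $m$ be the smallest odd integer with $m\ge\max(k,1/\epsilon)$, and take $r:=7m$ in the construction of Section \ref{s_Laguerre}. Then $r/p\to0$ uniformly in $k$. In the rest of this section, {\it we use the affine coordinate in which $[a,b]=[-1,1]$}. Polynomials are normalized to be monic in this coordinate. The numbers $\nu(x)$, $w(X)$ and $L_Y(R)$ are unchanged, and the formulas above remain valid with a new value of $\Nc$.

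We will fix below two constants $0<\theta<\theta_0/4$ which depend only on $\phi_0$. By Lemma \ref{l_zeros}, for $n$ large the nodes lie in $[-1-\theta/2,1+\theta/2]$, and every subinterval of $[-1+\theta,1-\theta]$ of length $C\theta^{-1/2}/p$ contains a node. Put $\psi(z):=(1+r|z|)^{-2}$. The separation of the nodes gives
\begin{equation}\label{e_psi}
\sum_{x\in\Lambda}\nu(x)\psi(x-z)\le C/r\qquad\text{for all }z\in\R.
\end{equation}
For $x\in X$, define
$$\ell_{X,x}(z):=\frac{A_X(z)}{(z-x)A_X'(x)}\qquad\text{and}\qquad\Theta(X,x):=r\sum_{z\in\Lambda}\nu(z)\,\ell_{X,x}(z)^2\,\psi(z-x).$$
Given $B\ge1$, we say that $x$ is {\it a good point of $X$} if $|x|\le1-\theta_0$ and $\Theta(X,x)\le B$. We say that $X$ is {\it good} if it has at least $r/4$ good points.

\begin{lemma}\label{l_good}
We can choose $\theta_0$ depending only on $\phi_0$, and $B$ depending only on $\epsilon$ and $\phi_0$, so that the good sets have total weight at least $1-2\epsilon$ for $w$.
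\end{lemma}

\begin{proof}
Consider the intervals $-1/2+[j/r,(j+1/2)/r]$ with $0\le j<r$. Each has mass at least $c/r$ for $\nu$. Keeping only the sets $X$ with one point in each of them, we get
$$\Nc\ge(c/r)^r\prod_{i<j}\Big(\frac{j-i}{2r}\Big)^2\ge c^{r^2}.$$
If more than $r/2$ points of $X$ satisfy $|x|>1-\theta_0$, then more than $r/4$ of them lie in one interval of length $2\theta_0$. In this case, $\Delta(X)^2\le3^{r^2}(2\theta_0)^{r^2/32}$. So for $\theta_0$ small enough, these sets have total weight at most $2^{-r^2}\le\epsilon$.

Now let $x\in X$ and let $z$ be a node with $\ell_{X,x}(z)\ne0$. The set $Y:=(X\setminus\{x\})\cup\{z\}$ has $r$ elements, and $w(X)\nu(z)\ell_{X,x}(z)^2=w(Y)\nu(x)$. The triple $(Y,z,x)$ determines $X$. Therefore, by \eqref{e_psi},
$$\sum_Xw(X)\sum_{x\in X}\Theta(X,x)\le r\sum_Yw(Y)\sum_{z\in Y}\sum_{x\in\Lambda}\nu(x)\psi(z-x)\le Cr.$$
So the sets having at least $r/4$ points with $\Theta>B$ have total weight at most $4C/B$. It remains to take $B$ large.
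\end{proof}

The next lemma gives the polynomial which will localize the interpolation formula.

\begin{lemma}\label{l_local}
There are $0<d<1$ and $B_1>0$, depending only on $B$ and $\phi_0$, with the following property. For every good point $x$ of $X$, there is a polynomial $Z$ of degree at most $6m$, with only real zeros $\zeta$, such that

{\rm (a)} the interval $[x-4d/r,x+4d/r]$ lies in $[-1+\theta,1-\theta]$ and contains no zero of $Z$ and no point of $X\setminus\{x\}$, and $\sum_\zeta(\zeta-x)^{-2}\le Cr^2$, the zeros being counted with multiplicity;

{\rm (b)} for all $y\in[x+d/r,x+3d/r]$ and $x'\in X$,
$$\Big|\frac{A_X'(y)}{A_X(y)}\Big|+\Big|\frac{Z'(y)}{Z(y)}\Big|\le B_1r\qquad\text{and}\qquad\frac{|Z(x')A_X'(x')|}{|Z(y)A_X(y)|}\le B_1r\,\psi(x'-y).$$
\end{lemma}

\begin{proof}
Write $\ell:=\ell_{X,x}$ and $J:=[-1-\theta,1+\theta]$. Define
$$S(z):=\sigma_m\Big(\frac{z-x}3\Big),\qquad E(z):=\Big(1-\frac{(z-x)^2}9\Big)^m,\qquad Z:=S^4E,\qquad T:=\ell SE.$$
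On $J$, we have $0\le E\le1$ and $S(z)^2\le C\psi(z-x)$. We first show that
\begin{equation}\label{e_T}
\max_J|T|\le C\sqrt B.
\end{equation}
Let $z_0$ be a point where this maximum is attained.

\medskip\noindent
{\bf Case 1.} Assume that $|z_0|\ge1-\theta_0/2$. Then $E(z_0)\le e^{-m\theta_0^2/36}$. Since $x$ is good, we have $\sum\nu(z)\ell(z)^2\le CBr$. So at most $Cp/C_1$ nodes belong to the set $\{|\ell|>\sqrt{C_1Br}\}$. This set is a union of at most $2r$ intervals. Hence its part in $[-1+\theta,1-\theta]$ has measure at most $C\theta^{-1/2}(r/p+1/C_1)$. This is less than $\theta$ if $C_1=C_1(\theta)$ and $n$ are large. By the Remez inequality,
$$\max_J|\ell|\le\sqrt{C_1Br}\,e^{2C_0r\sqrt\theta}.$$
We now fix $\theta$ so that $14C_0\sqrt\theta\le\theta_0^2/72$. Then $|T(z_0)|\le\sqrt{C_1Br}\,e^{-m\theta_0^2/72}\le C\sqrt B$.

\medskip\noindent
{\bf Case 2.} Assume that $|z_0|<1-\theta_0/2$. Since $\deg T\le2r$, Bernstein's inequality gives $|T|\ge|T(z_0)|/2$ on a subinterval of $[-1+\theta,1-\theta]$ of length $c/r$. For $n$ large, its mass for $\nu$ is at least $c/r$. On the other hand, $\sum\nu(z)T(z)^2\le CB/r$ because $x$ is good. This proves \eqref{e_T}.

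\medskip
By Bernstein's inequality, the derivatives of $T,S,E$ are bounded by $Cr\sqrt B$ on the interval $[-1-\theta/2,1+\theta/2]$. These three functions equal 1 at $x$. Choose $d$ so small that they take values in $[1/2,2]$ on the interval in (a), and that this interval lies in $[-1+\theta,1-\theta]$. The zeros of $Z$ are $x\pm3$, with multiplicity $m$, and $x\pm3\sin(j\pi/m)$ for $1\le j<m/2$, with multiplicity 4. This gives (a). The first inequality in (b) follows from $Z=S^4E$ and
$$Z(z)A_X(z)=A_X'(x)\,(z-x)\,S(z)^3\,T(z).$$
This identity also gives $|Z(y)A_X(y)|\ge|A_X'(x)|\,d/(16r)$. Differentiating it at a point $x'\in X\setminus\{x\}$, where $T$ vanishes, we get
$$|Z(x')A_X'(x')|=\big|A_X'(x)(x'-x)S(x')^3T'(x')\big|\le C\sqrt B\,|A_X'(x)|\,\psi(x'-x).$$
The last bound is also true for $x'=x$. Since $\psi(x'-x)\le16\psi(x'-y)$, the lemma follows.
\end{proof}

\noindent
{\bf End of the proof of Theorem \ref{t_main}(i).}
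Let $0<\kappa<1$ be a small constant to be chosen at the end. The constants $B_2,B_3$ below depend only on $\epsilon$ and $\phi_0$, and not on $\kappa$.

Call {\it window} any interval $I=[jd/r,(j+1)d/r]$, with $j$ an integer, contained in $[-1+\theta,1-\theta]$. There are at most $2r/d$ windows. Let $z_I$ be the midpoint of $I$. Apply Lemma \ref{l_rational} to the nodes in $I\setminus\{z_I\}$, after a dilation by a factor $cp$ about $z_I$. We get a function
$$\rho_I(z)=1+\sum_{y\in\Lambda\cap I}\frac{c_y}{z-y}\qquad\text{with}\qquad|c_y|\le\kappa\nu(y),$$
whose zeros are in $I$ and which vanishes at $z_I$ to order at least $c'\sqrt{n/k}$. Here $c'>0$ depends only on $\kappa,\epsilon,\phi_0$. Note that $\sum|c_y|\le C\kappa/r$.

For each good set $X$ and each good point $x$ of $X$, choose a window $I\subset[x+d/r,x+3d/r]$. By Lemma \ref{l_local}(a), it is disjoint from $X$, and the pair $(X,I)$ determines $x$. Define
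$$R_{X,x}:=\rho_I\,Q_X\qquad\text{and}\qquad m_{X,x}:=\frac{(1-\epsilon)\,w(X)}{\#\{\text{good points of }X\}}\le\frac{4w(X)}r\cdot$$
Then $R_{X,x}$ is a monic polynomial of degree $p$ with a zero of order at least $c'\sqrt{n/k}$ at $z_I$. Its zeros are positive in the original coordinate. By Lemma \ref{l_good}, we have $\sum m_{X,x}\ge1-3\epsilon$. Since $\epsilon$ is arbitrary, it is enough to check the hypothesis of Proposition \ref{p_insert}.

Fix $(X,x)$ and write $R:=R_{X,x}$ and $\rho:=\rho_I$. The polynomial $R$ vanishes at the nodes outside $X\cup I$. So $L_Y(R)=0$ unless
$$Y=(X\setminus X')\cup Y'\quad\text{with}\quad X'\subset X,\quad Y'\subset\Lambda\cap I,\quad |X'|=|Y'|=:s.$$
Let $Z$ be as in Lemma \ref{l_local} and let $F\in V_k$. The function $Q\mapsto F(Q)\prod_\zeta Q(\zeta)$ belongs to $V_r$, because $k+6m\le r$. Apply Lemma \ref{l_cubature} to it and divide by $\prod_\zeta R(\zeta)$. Since $Q_Y/R=A_X/(\rho A_Y)$, we obtain
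\begin{equation}\label{e_interp}
F(R)=\sum_Y\omega_{X,x}(Y)F(Q_Y),\qquad\omega_{X,x}(Y):=\frac{L_Y(R)}{\prod_\zeta\rho(\zeta)}\,\frac{\prod_{x'\in X'}Z(x')}{\prod_{y\in Y'}Z(y)}\cdot
\end{equation}
If some $\zeta$ is a node, this formula remains true by continuity in $\zeta$, as $\zeta\notin I$.

We have $R(y)=c_yP_N'(y)/A_X(y)$ for $y\in Y'$, and $R(y)=\rho(y)P_N'(y)/A_X'(y)$ for $y\in X\cap Y$. Moreover, $\prod_{y\in X}|A_X'(y)|=\Delta(X)^2$. So all the Vandermonde determinants cancel in the following ratio:
\begin{equation}\label{e_ratio}
\frac{w(X)|\omega_{X,x}(Y)|}{w(Y)}=\frac{\prod_{y\in X\cap Y}|\rho(y)|}{\prod_\zeta|\rho(\zeta)|}\prod_{x'\in X'}\nu(x')|Z(x')A_X'(x')|\prod_{y\in Y'}\frac{|c_y|}{\nu(y)|Z(y)A_X(y)|}\cdot
\end{equation}

We bound the first factor. The points of $X$ and the zeros $\zeta$ are at distance at least $d/r$ from $I$. So $|\rho-1|\le C\kappa/d\le1/2$ at these points when $\kappa$ is small. By Lemma \ref{l_local}, the three sums
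$$\sum_{z\in X}(\rho(z)-1)=-\sum_yc_y\frac{A_X'(y)}{A_X(y)},\qquad\sum_\zeta(\rho(\zeta)-1)=-\sum_yc_y\frac{Z'(y)}{Z(y)},\qquad\sum_\zeta(\rho(\zeta)-1)^2$$
are bounded in modulus by $C(1+B_1)\kappa$. For the last one, we use $|\zeta-y|\ge|\zeta-x|/4$ for $y\in I$. Since $v-v^2\le\log(1+v)\le v$ for $|v|\le1/2$, the first factor in \eqref{e_ratio} is at most $2^se^{B_2\kappa}$. For the other factors, we pair the points of $X'$ with those of $Y'$ and use Lemma \ref{l_local}(b), together with $\psi(x'-y)\le4\psi(x'-z_I)$. This gives
\begin{equation}\label{e_bound}
\frac{w(X)|\omega_{X,x}(Y)|}{w(Y)}\le e^{B_2\kappa}\prod_{x'\in X'}\big[8B_1\kappa\,r\,\nu(x')\psi(x'-z_I)\big].
\end{equation}

By \eqref{e_interp}, the identity in Proposition \ref{p_insert} holds with
$$g(Y):=\frac1{w(Y)}\sum_{X,x}m_{X,x}\,\omega_{X,x}(Y).$$
Fix $Y$. The terms with $X=Y$ contribute at most $(1-\epsilon)e^{B_2\kappa}$. We group the other terms according to their window $I$. Given $I$, we have $Y'=Y\cap I$, so $s\ge1$ is fixed, and $(X,x)$ is determined by $X'$. By \eqref{e_psi}, the sum over $X'$ of the right hand side of \eqref{e_bound} is at most $e^{B_2\kappa}(B_3\kappa)^s$. Thus, if $B_3\kappa\le1$,
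$$g(Y)\le e^{B_2\kappa}\Big(1-\epsilon+\frac{2r}d\cdot\frac4r\cdot B_3\kappa\Big).$$
This is at most 1 for $\kappa$ small enough in terms of $\epsilon$ and $\phi_0$. The proof is complete. \hfill$\square$

\section{Upper bound for the discrepancy}\label{s_upper}

In this section, we prove Theorem \ref{t_main}(ii). We return to the original coordinate. Let $M$ satisfy $(G_k)$ with $2\le k\le n/(\log n)^2$, and put $Q:=Q_M$ and $\Phi:=Q/P_p$. The key point is the second estimate below. It bounds $|\Phi|$ from below down to a distance of about $k^{-1}\log k$ from the real line.

\begin{proposition}\label{p_Phi}
Let $|z|\le30$ and $\eta:=\Im z>0$. Then $\E|\Phi(z)|^2\le C\eta^{-2}$. If moreover $\eta\le1$, then for every $\tau>0$
$$\Prob\big(|\Phi(z)|<\tau\big)\le C\eta^{-2}e^{-c\eta k}+Ck^2\eta^{-4}\tau^2.$$
\end{proposition}

\begin{proof}
In this proof, $N:=p-1+\lfloor k/2\rfloor$. For $p\le j\le N$, write the remainder of $e_j$ modulo $Q$ as $\sum_{i<p}\xi_{ji}e_i$. Let $\lambda_1,\ldots,\lambda_p$ be the zeros of $Q$. By Cramer's rule, $\xi_{ji}$ is a quotient of two determinants. The denominator is $\det(e_l(\lambda_{l'}))_{0\le l<p,\,1\le l'\le p}$, and the numerator is obtained from it by replacing $e_i$ with $e_j$. So $\xi_{ji}\in V_{j-p+1}$, and the product of two such functions is in $V_k$. Its expectation can thus be computed for $G$. Andr\'eief's identity and the orthonormality of the $e_l$ give
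\begin{equation}\label{e_orth}
\E(\xi_{ji}\xi_{ji'})=1\ \text{ if } i=i'\qquad\text{and}\qquad\E(\xi_{ji}\xi_{ji'})=0\ \text{ otherwise}.
\end{equation}
For $j=p$, the remainder is $e_p(1-\Phi)$. So $\E|1-\Phi|^2=K_p/|e_p|^2\le C\eta^{-2}$ by Lemma \ref{l_growth}. This is the first assertion.

Now write $e_N=QU+S$ with $\deg S<p$. Then
\begin{equation}\label{e_div}
\Phi\cdot\frac{UP_p}{e_N}=1-\frac S{e_N}\cdot
\end{equation}
By \eqref{e_orth} and Lemma \ref{l_growth}, we have at the point $z$
\begin{equation}\label{e_S}
\E\Big|\frac S{e_N}\Big|^2=\frac{K_p}{|e_N|^2}\le C\eta^{-2}\frac{K_p}{K_N}\le C\eta^{-2}e^{-c\eta k}.
\end{equation}

To bound $U(z)$, consider the deterministic polynomial
$$f(\zeta):=\frac{e_N(\zeta)-e_N(z)}{\zeta-z}=\sum_{j<N}f_je_j(\zeta).$$
Its remainder modulo $Q$ is
$$U(z)\frac{Q(\zeta)-Q(z)}{\zeta-z}+\frac{S(\zeta)-S(z)}{\zeta-z}\cdot$$
Comparing the coefficients of $\zeta^{p-1}$, we get
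$$U(z)=\gamma_{p-1}\Big(f_{p-1}+\sum_{j=p}^{N-1}f_j\,\xi_{j,p-1}\Big).$$
Let $\Gamma:=(z-J_N)^{-1}$, with indices starting from 0. The definition of $f$ gives $f_j=e_N(z)\Gamma_{j0}/e_0$. The column of index $j$ of the symmetric matrix $\Gamma$ satisfies the three-term recurrence in the rows $0,\ldots,j-1$. So $\Gamma_{jj}=\Gamma_{j0}\,e_j(z)/e_0$, and hence $|f_j|\le|e_N(z)|/(\eta|e_j(z)|)$. By Lemma \ref{l_growth}, we also have $|e_p|\le C|e_j|/\eta$ for $p-1\le j<N$. Using \eqref{e_orth}, the triangle inequality in $L^2$ and $\gamma_{p-1}P_p=s_pe_p$, we obtain
\begin{equation}\label{e_U}
\E\Big|\frac{UP_p}{e_N}\Big|^2\le Ck^2\eta^{-4}.
\end{equation}
If $|\Phi|<\tau$, then by \eqref{e_div} either $|S/e_N|\ge1/2$ or $|UP_p/e_N|\ge1/(2\tau)$. So the second assertion follows from \eqref{e_S} and \eqref{e_U}.
\end{proof}

\noindent
{\bf End of the proof of Theorem \ref{t_main}(ii).}
Put $y:=t/\sqrt{kp}$. We can assume that $y\le1$. By Lemma \ref{l_zeros}, it is enough to show that $\disc(\mu_Q,\mu_{P_p})\le Cy$ outside an event of probability at most $Ce^{-t}$.

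On the upper half-plane, define $\Psi:=\log\Phi$ by taking the principal logarithm of each linear factor. By Proposition \ref{p_Phi}, the integral of $|\Phi(z)|^2(\Im z)^2$ over $\{|z|\le30,\ \Im z>0\}$ is at most $e^t$, except on an event of probability at most $Ce^{-t}$. Outside this event, the submean inequality gives
\begin{equation}\label{e_upper}
\Re\Psi(z)\le Ct+2\log(1/\Im z)\qquad\text{for }|z|\le20.
\end{equation}
Let $A$ be a large constant. Define $\eta_0:=\min(1,At/k)$ and $\Omega:=[-1,6]+i[\eta_0,1]$. Note that $y\le\eta_0$ and $\log(1/\eta_0)\le\log k\le t$.

\medskip\noindent
{\bf Claim.} Outside an event of probability at most $Ce^{-t}$, we have $|\Re\Psi|\le Ct$ and $|\Psi'(z)|\le Ct/\Im z$ on $\Omega$.

\medskip
By \eqref{e_upper}, the function $Ct-\Re\Psi$ is positive and harmonic on $\{|z|<20,\ \Im z>\eta_0/2\}$. By Harnack's inequality, it is enough to bound it on a suitable set of points.

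Suppose first that $\eta_0<1$. Choose $O(k)$ points of $\Omega$ such that every $z\in\Omega$ is within $(\Im z)/10$ of one of them. By Proposition \ref{p_Phi}, the probability that $|\Phi|<e^{-At}$ at one of these points is at most $Ck^7e^{-cAt}$. This is at most $Ce^{-t}$ for $A$ large, since $k\le e^t$.

Suppose now that $\eta_0=1$. The function $\Phi$ is holomorphic on $\{|z|\ge6\}$ and equal to 1 at infinity. So the mean of $\log|\Phi|$ on the circle $|z|=6$ is non-negative. By \eqref{e_upper} and the symmetry $|\Phi(\bar z)|=|\Phi(z)|$, its positive part has mean at most $Ct$. Hence $\Re\Psi\ge-Ct$ at some point of this circle with $\Im z\ge3$. The claim follows in both cases.

\medskip
We now go below the height $\eta_0$. Fix $x\in[-1,6]$. On the open disc of center $x+i\eta_0$ and radius $\eta_0$, we have $\Im z\ge|z-x|^2/(2\eta_0)$. So by \eqref{e_upper}, the harmonic function
$$v(z):=Ct+4\log\frac{\eta_0}{|z-x|}-\Re\Psi(z)$$
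is positive on this disc. By the claim, its value at the center is $O(t)$. For $0<\eta\le\eta_0$, Harnack's inequality gives $v(x+i\eta)\le Ct\eta_0/\eta$ and $|\nabla v(x+i\eta)|\le2v(x+i\eta)/\eta$. Thus
$$|\Psi'(x+i\eta)|\le Ct\eta_0/\eta^2.$$
Integrate $\Psi'$ along the path from $-1+iy$ up to $-1+i$, across to $x+i$, and down to $x+iy$. We get
\begin{equation}\label{e_osc}
|\Psi(x+iy)-\Psi(-1+iy)|+y|\Psi'(x+iy)|\le Ct\Big(\frac{\eta_0}y+\log\frac1{\eta_0}+1\Big)\le Ct\sqrt{p/k}=Cpy.
\end{equation}
Here we used $\eta_0\le At/k$ and $\log k\le\log n\le\sqrt{n/k}$.

It remains to count zeros, which we do as in Pleijel \cite{Pleijel}. For $z=x+iy$ and real $\lambda$, we have the elementary inequality
$$\Big|\pi\mathbf 1_{\{\lambda>x\}}-\arg(z-\lambda)+y\Re\frac1{z-\lambda}\Big|\le\frac{Cy^2}{|z-\lambda|^2}=-Cy\Im\frac1{z-\lambda}\cdot$$
The sum of the right hand side over the zeros of $P_p$ is at most $Cpy$, because these zeros are separated and $py\ge1$. The sum over the zeros of $Q$ differs from it by at most $Cy|\Psi'(z)|\le Cpy$. Therefore,
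$$\pi p\,(\mu_Q-\mu_{P_p})\big((x,\infty)\big)=\Im\Psi(x+iy)+O(py).$$
The left hand side vanishes for $x=-1$. So by \eqref{e_osc} it is $O(py)$ for all $x\in[-1,6]$. The same bound holds for all real $x$, since the zeros of $Q$ are non-negative and those of $P_p$ lie in $[0,6]$. This ends the proof of the theorem. \hfill$\square$

\end{document}
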